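# WEIGHTED BIPARTITE MATCHING BY DEFERRED ACCEPTANCE

Claude

*Autonomous unpublished manuscript*

## Abstract.

A short proof is given of Gabow's scaling bound for weighted matching. Let a bipartite graph have $n$ vertices, $m$ edges, integer weights in $[0,N]$ with $N\ge 2$, and at least one complete matching. Then a complete matching of maximum weight can be found in $O(n^{3/4}m\log N)$ time and $O(m)$ space, using words of $O(\log(nN))$ bits. Each scale of the algorithm is one run of the Gale-Shapley proposal procedure, and no scale searches for a path. A single sum shows that a scale loses few matched edges. The ordinary Hungarian method makes up the losses after the last scale. The only result used without proof is the time bound for Dijkstra's algorithm. The algorithm is deterministic, and its time is in fact $O((n\log n)^{1/2}m\log(nN))$. The same bounds follow for maximum weight matching.

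## 1. Introduction.

A *matching* is a set of vertex-disjoint edges. A vertex that it misses is *free*, and a matching that misses none is *complete*. A *maximum complete matching* is a complete matching of largest total weight. The graphs in this paper are bipartite, with $n$ vertices (none isolated), $m$ edges, and integer weights in $[0,N]$, where $N\ge2$. Adding a constant puts weights of either sign in this form without changing the optimum complete matchings. Time and space are measured on a random access machine with words of $O(\log(nN))$ bits.

Gabow (1984, Theorem 3.1) proved that a maximum complete matching can be found in $O(n^{3/4}m\log N)$ time and $O(m)$ space. Figure 1 lists his algorithm and three successors. Goldberg et al. (2017) reach $O(n^{1/2}m\log N)$ by combining blocking flows with cycle canceling. Almost-linear time is possible by much heavier methods (Chen et al., 2022). The aim here is a simpler proof, and no new time bound is claimed.

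| Algorithm | Work in one scale | Total time |
|---|---|---|
| Gabow (1984) | Hungarian searches, alternating with the Hopcroft-Karp algorithm | $O(n^{3/4}m\log N)$ |
| Gabow and Tarjan (1989) | Hungarian searches, alternating with depth-first search for disjoint augmenting paths | $O(n^{1/2}m\log(nN))$ |
| Orlin and Ahuja (1992) | an auction, then shortest augmenting paths | $O(n^{1/2}m\log(nN))$ |
| Goldberg and Kennedy (1997) | pushes and relabels, with global price updates | $O(n^{1/2}m\log(nN))$ |
| This paper | one run through fixed lists of offers | $O((n\log n)^{1/2}m\log(nN))$ |

*Figure 1. Scaling algorithms for maximum complete matching.*

The four earlier algorithms of Figure 1 end every scale with a complete matching, against which the next scale is measured. So each has a shortest path computation inside the scale. Its lengths must be made integral and its distances bounded, so that a bucket queue applies. In the three faster algorithms it must also be shown to preserve a relaxed optimality condition.

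The present proof needs none of this. Lemma 2.2 measures a scale against *any* matching of cheap edges, complete or not, and its proof is one chain of inequalities. A scale can therefore stop when its offers run out. Its running time is the total length of the lists, and its analysis involves no alternating paths, admissible subgraphs or rounding. Paths appear only after scaling is over, in the textbook Hungarian method.

The ingredients have earlier sources. The closest algorithm is that of Orlin and Ahuja (1992), who cut an auction short and finish each scale with shortest paths. Postponing the free vertices until after the last scale is an idea of Duan, Pettie and Su (2018). They work on general graphs, and their scales use augmenting path searches and dummy vertices.

The proposal procedure is that of Gale and Shapley (1962), with rising offers as in Crawford and Knoer (1981). Lemma 2.1 is the usual guarantee for such auctions (Demange et al., 1986; Bertsekas, 1988). Fixed lists with several copies of each edge are used for approximate matching by Kavitha (2014) and by Zheng and Henzinger (2023). Summing dual variables to count free vertices appears in Gabow (1984). Multiplying the weights by about $n$, so that a nearly optimum matching is optimum, appears in Bertsekas (1988) and Gabow and Tarjan (1989). The contribution of this paper is the combination of these ideas and the short analysis that it allows.

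Section 2 presents one scale. Section 3 assembles the scales and proves the theorem. It also derives the bound for maximum weight matching, and recovers optimum dual variables.

## 2. Deferred acceptance.

Consider a bipartite graph with vertex sets $V_1,V_2$. An edge is always written $ij$ with $i\in V_1$ and $j\in V_2$. A *cost function* gives each edge a nonnegative integer $c_{ij}$. Cost functions $c,c'$ are *equivalent* if
$$c'_{ij}=c_{ij}+a_i-a_j$$
for some integers $a_v$ attached to the vertices. In that case $c'(A)-c(A)$ is the same for every complete matching $A$. This section shows how to turn a matching with edge costs at most $2\varepsilon$ into one almost as large with edge costs $\varepsilon$, under an equivalent cost function.

Fix positive integers $k$ and $\varepsilon$. Give each edge the *gain*
$$g_{ij}=k\varepsilon-c_{ij},$$
to be shared between its ends. In the *offer* $(t,j)$, vertex $i$ proposes to keep $t\varepsilon$ and leave the rest of $g_{ij}$ to $j$. The *list* of $i$ consists of the offers $(k-1,j)$ for all neighbors $j$, then the offers $(k-2,j)$, and so on down to the offers $(0,j)$. Each vertex of $V_2$ holds the best positive share it has been offered.

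**Procedure $P(c,\varepsilon)$.**

*Step 0.* Set $M\leftarrow\emptyset$, and $y_v\leftarrow0$ for every vertex $v$.

*Step 1.* While some free vertex $i\in V_1$ has not exhausted its list, take its next offer $(t,j)$ and do the following:

> *Step 1.1.* Set $y_i\leftarrow t\varepsilon$.
>
> *Step 1.2.* If $g_{ij}-y_i>y_j$, set $y_j\leftarrow g_{ij}-y_i$ and put $ij$ in $M$, removing the edge previously matched at $j$ if there is one.

*Step 2.* Return $M$ and the costs $c'_{ij}=y_i+y_j-g_{ij}+\varepsilon$.

The lists contain $km$ offers in all. They are not stored, since a place in a list is just a value of $t$ and a pointer into an adjacency list. With the free, unexhausted vertices of $V_1$ kept on a stack, an offer takes $O(1)$ time. So $P$ uses $O(km)$ time and $O(m)$ space.

**Lemma 2.1.** When $P$ halts,

(i) $y_v\ge0$ for every vertex, and $y_v=0$ for every free vertex;

(ii) $y_i+y_j=g_{ij}$ for every edge of $M$;

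(iii) $y_i+y_j\ge g_{ij}-\varepsilon$ for every edge.

**Proof.** For $j\in V_2$ the value $y_j$ never decreases. It stays 0 until $j$ is matched, and from then on $j$ remains matched. A free vertex of $V_1$ has exhausted its list, so its last offer had $t=0$. This gives (i).

Equation (ii) holds when $ij$ enters $M$, and neither value changes while $ij$ stays in $M$.

For (iii), let the last offer of $i$ set $y_i=t\varepsilon$. If $t=k-1$ then $y_i\ge g_{ij}-\varepsilon$, because $c_{ij}\ge0$. Otherwise $i$ has already made the offer $(t+1,j)$. Whether or not it was accepted, $y_j\ge g_{ij}-(t+1)\varepsilon$ from then on. ∎

Thus $c'$ is nonnegative, and equals $\varepsilon$ on every edge of $M$. It is equivalent to $c$, since
$$c'_{ij}=c_{ij}+y_i+y_j-(k-1)\varepsilon. \tag{1}$$

**Lemma 2.2.** If $M_0$ is a matching whose edges all have $c_{ij}\le2\varepsilon$, then $|M|\ge(1-3/k)\,|M_0|$.

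**Proof.** The edges of $M_0$ have gain at least $(k-2)\varepsilon$, and no edge has gain above $k\varepsilon$. So Lemma 2.1 gives
$$(k-3)\varepsilon\,|M_0|\;\le\sum_{ij\in M_0}(y_i+y_j)\;\le\;\sum_v y_v\;=\sum_{ij\in M}g_{ij}\;\le\;k\varepsilon\,|M|. \qquad ∎$$

## 3. Weighted matching.

Consider a bipartite graph with integer weights $w_{ij}\in[0,N]$ that has a complete matching. Thus $|V_1|=|V_2|=n/2\le m$. This section finds a maximum complete matching by running $P$ once for each scale and then matching the vertices left free.

We use one outside fact. In a directed graph with $n$ vertices, $O(m)$ arcs and nonnegative lengths, Dijkstra's algorithm with a binary heap finds the distances and shortest paths from a given set of vertices in $O(m\log n)$ time and $O(m)$ space (Dijkstra, 1959; Johnson, 1977). This gives the standard step of the Hungarian method (Tomizawa, 1971; Edmonds and Karp, 1972), whose proof is included for completeness.

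**Lemma 3.1.** Let $c$ be a cost function and $M$ an incomplete matching of cost 0. In $O(m\log n)$ time one can find an equivalent cost function $c'$ and a matching of $|M|+1$ edges that has cost 0 under $c'$.

**Proof.** Direct each unmatched edge from $V_1$ to $V_2$, and each matched edge both ways. Take costs as lengths, and let $d_v$ be the distance to $v$ from the set of free vertices of $V_1$. Some free vertex $r\in V_2$ is reachable: start at a free vertex of $V_1$ and alternately follow edges of a complete matching and edges of $M$. Let $Q$ be a simple shortest path to $r$, and let $\Delta=d_r$.

Replace every $d_v$ by $\min(d_v,\Delta)$. The inequalities $d_j\le d_i+c_{ij}$ remain true, so $c'_{ij}=c_{ij}+d_i-d_j$ is nonnegative. It vanishes on $M$, since the ends of a matched edge have equal distance. It vanishes on $Q$, since $Q$ is a shortest path and its distances were not changed. The edges of $Q$ are alternately unmatched and matched, and both ends of $Q$ are free. So exchanging the matched and unmatched edges of $Q$ gives the desired matching. ∎

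The whole algorithm is the following procedure. Let $l=\lceil\lg(nN)\rceil$ and $k=\lceil(n\lg n)^{1/2}\rceil$, where $\lg$ is the binary logarithm.

**Procedure $S$.**

*Step 0.* Set $c_{ij}\leftarrow n(N-w_{ij})$ for every edge.

*Step 1.* For $\varepsilon=2^{l-1},\ldots,4,2,1$, set $(M,c)\leftarrow P(c,\varepsilon)$.

*Step 2.* Lower the cost of each edge of $M$ from 1 to 0.

*Step 3.* Apply Lemma 3.1 to $M$ and $c$ until $M$ is complete. Return $M$.

**Lemma 3.2.** The matching $M$ returned by $S$ is a maximum complete matching.

**Proof.** Let $\bar c$ and $\hat c$ be the costs just before and just after Step 2. The returned matching has cost 0 under a nonnegative cost function equivalent to $\hat c$. So it minimizes $\hat c$ among complete matchings. Step 2 lowers at most $n/2$ costs, each by one. Hence for any complete matching $A$,
$$\bar c(M)\le\hat c(M)+n/2\le\hat c(A)+n/2\le\bar c(A)+n/2 .$$
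Since $\bar c$ is equivalent to the costs of Step 0, we have $\bar c(M)-\bar c(A)=n\,(w(A)-w(M))$. Thus the integer $w(A)-w(M)$ is at most $1/2$, and so is at most 0. ∎

For the time bound, apply Lemma 2.2 to each scale. In the first scale every edge costs at most $nN\le2\varepsilon$, so $M_0$ can be any complete matching. In a later scale $M_0$ can be the matching of the preceding scale, whose edges cost exactly $2\varepsilon$. Each scale loses at most $3|M_0|/k\le 3n/(2k)$ edges. So Step 3 applies Lemma 3.1 at most $3nl/(2k)$ times, and the total time is
$$O\Big(l\,km+\frac{nl}{k}\,m\log n\Big)=O\big((n\log n)^{1/2}\,m\log(nN)\big).$$
This is $O(n^{3/4}m\log N)$, because $\lg(nN)\le2\lg n\,\lg N$ and $(\lg n)^{3/2}=O(n^{1/4})$. Only the current costs and matching are kept, so the space is $O(m)$.

It remains to check that the numbers fit in a word. In $P$ we have $y_i\le(k-1)\varepsilon$ and $y_j\le k\varepsilon$, so by (1) a scale raises a cost by at most $k\varepsilon$. Hence all costs are at most $C=(2k+1)nN$ until Step 3 begins.

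An application of Lemma 3.1 raises a cost by at most $\Delta$. It lowers the cost of every complete matching by $\sum_{j\in V_2}d_j-\sum_{i\in V_1}d_i$. This is at least $\Delta$, because matched pairs cancel, free vertices of $V_1$ contribute 0, and $d_r=\Delta$. A complete matching costs at most $nC/2$ when Step 3 begins and never costs less than 0, so the values $\Delta$ sum to at most $nC/2$. Therefore costs stay at most $nC$ and finite distances at most $n^2C$, and $O(\log(nN))$ bits suffice. We have proved Gabow's theorem, in a somewhat stronger form.

**Theorem 3.1.** Let a bipartite graph have a complete matching and integer weights in $[0,N]$, $N\ge2$. Procedure $S$ finds a maximum complete matching in $O(m)$ space and $O((n\log n)^{1/2}m\log(nN))$ time. In particular the time is $O(n^{3/4}m\log N)$. ∎

Next consider matchings that need not be complete. The usual reduction applies, as in Gabow (1984). Discard negative edges and any vertices that become isolated. Take two copies of the graph, and join each vertex to its twin by an edge of weight 0. The new graph is bipartite and has a complete matching.

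A complete matching of the new graph induces a matching in each copy. Conversely any matching of the original graph, taken in both copies, can be completed by twin edges. So a maximum complete matching induces a maximum weight matching in either copy.

**Corollary 3.1.** In a bipartite graph with no isolated vertices and integer weights at most $N$, $N\ge2$, a matching of maximum weight can be found within the bounds of Theorem 3.1. ∎

Gabow's algorithm also returns optimum dual variables, which he uses for shortest paths with negative lengths. They are not needed above, but a known rounding device supplies them (see Valencia and Vargas, 2014).

By accumulating the vertex terms during $S$, write the final costs as
$$n(N-w_{ij})+a_i-a_j-x_{ij},$$
where $x_{ij}$ is 1 on the edges changed in Step 2 and 0 elsewhere. These costs are nonnegative and vanish on $M$. Choose $\theta\in\{0,\ldots,n-1\}$ so that $n$ divides none of the $n/2$ numbers $a_i+\theta$, $i\in V_1$. This takes $O(n)$ time. Put $z_v=\lfloor(a_v+\theta)/n\rfloor$.

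Nonnegativity gives $z_j\le z_i+N-w_{ij}$ on every edge. Equality holds on $M$, since subtracting $x_{ij}$ from $a_i+\theta$ does not change its quotient by $n$. Now set $y_i=N+z_i$ and $y_j=-z_j$.

**Corollary 3.2.** Under the hypotheses of Theorem 3.1 and within its bounds, one can also find integers $y_v$ such that $y_i+y_j\ge w_{ij}$ for every edge, with equality on the returned matching. ∎

## 4. Conclusion.

For bipartite graphs with integer weights, the scaling bound follows from Gale-Shapley proposals, one counting inequality and Dijkstra's algorithm. Leaving all path searches to the end costs a factor $(\log n)^{1/2}$ against the bound of Gabow and Tarjan. The factor disappears when $m=\Omega(n\log n)$. In that case take $k=\lceil n^{1/2}\rceil$, and use the $O(m+n\log n)$ implementation of Dijkstra's algorithm due to Fredman and Tarjan (1987).
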